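\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hI}{\hat I}
\newcommand{\one}{\mathbf{1}}

\title{Sample Complexity of Influence Maximization via Size Biasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence maximization (IM) asks for $s$ seed nodes from which a random diffusion reaches, in expectation, as much of a network as possible. The main theorem of Sadeh, Cohen, and Kaplan is that $O(s\tau\epsilon^{-2}\ln\frac n\delta)$ simulations determine a $(1-\epsilon)$-approximate maximizer with confidence $1-\delta$, in any strongly submodular model with $n$ nodes and $\tau$ steps. We give a short, self-contained proof, with the slightly better bound $O(\tau\epsilon^{-2}(s\ln n+\ln\frac1\delta))$. It rests on one observation: weighting a simulation by its reachability amounts to redrawing at most $\tau$ nodes. The same idea gives a one-page proof of their variance bound for Independent Cascade, Linear Threshold, and independent generalized threshold models, and hence the sample bound for mixtures of these models. The original argument uses a lemma that fails for Linear Threshold models, and we show that the variance bound itself fails for some strongly submodular models. Our proof of the main theorem does not pass through it.
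\end{abstract}

\section{Introduction}

Diffusion models describe how a behavior spreads from a few members of a network to the others~\cite{Gra}. In {\em influence maximization} (IM) we choose the initial members so as to maximize the expected spread~\cite{KKT}.

We work in the framework of Sadeh, Cohen, and Kaplan~\cite{SCK}. Let $V$ be a set of $n$ nodes. A {\em simulation} $\phi=(\phi_v)_{v\in V}$ consists of monotone {\em activation functions} $\phi_v:2^{V\setminus\{v\}}\to\{0,1\}$ with $\phi_v(\emptyset)=0$. From a seed set $S$ it generates the active sets
\[
A_0=S,\qquad A_t=A_{t-1}\cup\{v\notin A_{t-1}:\phi_v(A_{t-1})=1\}.
\]
A {\em stochastic diffusion model} (SDM) $\G$ is a distribution over simulations. It is {\em independent} if the $\phi_v$ are independent. The {\em reachability} $R^\tau(\phi,S)$ is the size, or more generally the utility, of $A_\tau$. Its mean $I^\tau(S)$ is the {\em influence} of $S$, and $\OPT_s=\max_{|S|\le s}I^\tau(S)$.

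Two families are especially familiar. In a {\em live-edge} model we draw a random directed graph, and $\phi_v(S)=1$ when some edge leads from $S$ to $v$. {\em Independent Cascade} (IC) is the case of independent edges. In an {\em independent generalized threshold} (IGT) model, $\phi_v(S)=\one[\theta_v\le f_v(S)]$, where the $f_v$ are monotone and submodular and the $\theta_v$ are independent and uniform in $(0,1]$. {\em Linear Threshold} (LT) is the case of additive $f_v$.

The {\em sample complexity} of IM is the number of i.i.d.\ simulations needed to find, with probability $1-\delta$, a set $T$ of $s$ nodes with $I^\tau(T)\ge(1-\epsilon)\OPT_s$. Computation is not charged. Chernoff bounds give $O(sn\epsilon^{-2}\ln\frac n\delta)$. The main theorem of~\cite{SCK} improves this to
\begin{equation}\label{eq:main}
O\left(s\tau\epsilon^{-2}\ln\frac n\delta\right)
\end{equation}
for a class of independent models called {\em strongly submodular}. It is derived there from the inequality
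\begin{equation}\label{eq:var}
\Var[R^\tau(T)]\le\tau\,I^\tau(T)\max_{v\notin T}I^{\tau-1}(v).
\end{equation}

\subsection*{Contributions and overview}

We prove~\eqref{eq:main} for all strongly submodular SDMs with submodular utility (Theorem~\ref{thm:main}). The proof has two steps. First, a simulation weighted by its reachability can be obtained from an ordinary one by changing at most $\tau$ activation functions. This follows from two telescoping sums (Appendix~\ref{app:coupling}). Second, we average over all ways of recombining the activation functions in our sample. Changing $\tau$ of them barely moves this average, and one moment computation turns this into concentration (Section~\ref{sec:oracle}). The only outside tools are the inequalities of H\"older, Minkowski, and Markov. No variance bound or confidence amplification is needed.

Separately, we prove~\eqref{eq:var}, with the same constant, for IC, LT, IGT, and all independent live-edge models. This takes one identity and Harris's inequality (Appendix~\ref{app:var}). It recovers the bounds of~\cite{SCK} for mixtures of these models and for $b$-dependence (Section~\ref{sec:dependent}). A hypothesis other than strong submodularity is necessary here: Appendix~\ref{app:counter} gives a strongly submodular SDM that violates~\eqref{eq:var}. None of the upper bounds uses that appendix.

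There is one extension in~\cite{SCK} that we do not recover, namely to mixtures of {\em arbitrary} strongly submodular SDMs. Its derivation there relies on~\eqref{eq:var} in the generality in which it is false.

\section{Related work}

The proof in~\cite{SCK} bounds the variance of a submodular function of a random set by induction on the ground set. It then obtains~\eqref{eq:var} by a second induction, on $\tau$, and finishes with Chebyshev's inequality and a median of averages. For IGT models it also needs a step-limited form of the theorem of Mossel and Roch~\cite{MR}. The second induction uses the claim that passing to a reduced model (defined in Section~\ref{sec:prelim}) cannot increase the influence of a node. This is the first lemma of Appendix~A.2 in the arXiv version. It holds for IC but not for LT.

\begin{example}
Take an LT model with edges $a\to c$ and $b\to c$ of weight $1/2$ each. Then $I^1(b)=3/2$. Reducing by $\{a\}$ conditions on $\theta_c>1/2$. After this, $b$ activates $c$ surely and has influence $2$.
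\end{example}

The closest later work is by Spaeh, Haris, Ene, and Nguyen~\cite{SHEN}. For IC models they bound the moment generating function of the reachability layer by layer, extending an argument of Vondr\'ak~\cite{Von}. They deduce that plain averages achieve~\eqref{eq:main}, even with a saving of a factor $\OPT_s/\OPT_1$, and they obtain fast algorithms. That concentration theorem does not cover threshold or general strongly submodular models.

Several of our ingredients are known. Exposing the diffusion step by step through reduced models is from~\cite{SCK}. Our oracle is the mean under the product empirical distribution~\cite{GHTZ}, also called a product-form estimator~\cite{KCJ}. Taking simulations apart is discussed in~\cite[Section~2]{SCK} for reverse searches~\cite{BBCL} in independent live-edge models, where it needs no factor $\tau$. As noted there, it is biased for dependent models. Concentration from size-bias couplings is due to Ghosh and Goldstein~\cite{GG}, and our moment computation is of the kind developed by Barbour, Ross, and Wen~\cite{BRW}. The variance proof adapts the spine method for branching processes~\cite{LPP}, assigning parents as in the threshold--cascade equivalence of~\cite{KKT}.

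\section{Preliminaries}\label{sec:prelim}

We fix $\tau\ge1$, $1\le s\le n$, and $\epsilon,\delta\in(0,1)$, and omit the superscript $\tau$ and the argument $\phi$ when they are clear. For a set function $g$ we write $g(v\mid S)=g(S\cup\{v\})-g(S)$. For a random variable $Z$ we write $\|Z\|_k=(\E|Z|^k)^{1/k}$.

\paragraph{Utility functions}
Throughout, $R^\tau(\phi,S)=H(A_\tau)$, where $H$ is any nonzero monotone submodular function with $H(\emptyset)=0$. Reachability is monotone in the seed set and does not depend on the activation functions of the seeds. Hence
\begin{equation}\label{eq:seed}
R(\phi',S)\le R(\phi,S\cup Q)\qquad\text{if $\phi$ and $\phi'$ agree outside $Q$.}
\end{equation}

\paragraph{Reduced models}
For an independent SDM $\G$ and $B\subseteq V$, the {\em reduced model} $\G/B$ has nodes $V\setminus B$, utility $H(B\cup\cdot)-H(B)$, and activation functions $\phi_v(B\cup\cdot)$, where $\phi_v$ is conditioned on $\phi_v(B)=0$. If this event has probability zero, we leave $\phi_v$ unconditioned. (Any other convention would do for the upper bound. In Appendix~\ref{app:coupling} such nodes are always seeds of $\G/B$ and can be held fixed.)

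\paragraph{Strongly and locally submodular SDMs}
Following~\cite{SCK}, an independent SDM is {\em strongly submodular} if $I^t_{\G/B}$ is submodular for all $B$ and $t\ge0$. Taking $B=\emptyset$ shows that $I$ itself is then submodular. We call an independent SDM {\em locally submodular} if every function $f_v(S):=\Pr[\phi_v(S)=1]$ is submodular. IGT models are locally submodular by definition. So are independent live-edge models, where each $\phi_v$ is already submodular.

\paragraph{Biasing}
Let $F(\xi)\ge0$ be a function of a random object $\xi$, with positive mean. We say that $\xi^*$ is {\em biased by $F$} if $\E\Psi(\xi^*)=\E[F(\xi)\Psi(\xi)]/\E F(\xi)$ for all $\Psi$.

\subsection{Influence Oracles}\label{sec:accuracy}

An {\em oracle} is an estimate $\hI$ of $I$ built from simulations. Put
\[
w(S)=\max\{I(S),\OPT_1\},
\]
and call $\hI$ {\em accurate at $S$} if $|\hI(S)-I(S)|\le\epsilon w(S)$. Sets of size $s$ have $w(S)\le\OPT_s$. If $\hI$ is accurate at all of them, then its maximizer $T$ among them has $I(T)\ge(1-2\epsilon)\OPT_s$. It therefore suffices to make the failure probability at most $\delta/n^s$ for each set.

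\section{Coupling and Variance Bounds}

\subsection{Coupling bound}

The following theorem is proved in Appendix~\ref{app:coupling}.

\begin{theorem}[Coupling Bound]\label{thm:coupling}
Let $\G$ be strongly submodular and let $I(T)>0$. A simulation $\phi\sim\G$ can be coupled with a simulation $\phi^*$ biased by $R(\cdot,T)$ so that they differ at no more than $\tau$ nodes.
\end{theorem}

\subsection{Variance upper bound}

The nodes changed in Theorem~\ref{thm:coupling} depend on $\phi$. In a locally submodular SDM they can in effect be chosen in advance, and then each adds at most its own influence. Appendix~\ref{app:var} makes this precise and proves the following.

\begin{theorem}[Variance Upper Bound]\label{thm:var}
In a locally submodular SDM, every $T\subsetneq V$ satisfies
\[
\Var[R^\tau(T)]\le I^\tau(T)\sum_{i=0}^{\tau-1}\max_{v\notin T}I^i(v).
\]
In particular, \eqref{eq:var} holds.
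\end{theorem}

\subsection{Variance lower bound}

Theorem~4.1 of~\cite{SCK} asserts~\eqref{eq:var} for all strongly submodular SDMs. The construction in Appendix~\ref{app:counter} shows that this fails by an unbounded factor.

\begin{theorem}[Counterexample]\label{thm:counter}
For all large $m$ there is a strongly submodular SDM with a node $u$ such that $\Var[R^2(u)]=\Omega(m^2)$, while $I^2(u)=O(m)$ and $\max_{a\ne u}I^1(a)=O(\sqrt m)$.
\end{theorem}

\section{The Recombination Oracle}\label{sec:oracle}

Let $\phi^1,\dots,\phi^\ell$ be i.i.d.\ simulations of an independent SDM. For $j\in[\ell]^V$, the {\em recombination} $\phi^j=(\phi_v^{j_v})_{v\in V}$ again has distribution $\G$. So
\[
\hI(S):=\ell^{-n}\sum_{j\in[\ell]^V}R(\phi^j,S)
\]
is an unbiased estimate of $I(S)$.

\begin{lemma}\label{lem:moment}
Let $\G$ be strongly submodular, let $k\ge\log_2n$ be a positive even integer, and let $\ell\ge128\,\tau k\epsilon^{-2}$. Then $\|\hI(S)-I(S)\|_k\le\epsilon w(S)/3$ for every $S\subseteq V$.
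\end{lemma}

\begin{proof}
Let $y$ be the maximum of $\|\hI(S)-I(S)\|_k/w(S)$ over sets $S$ of all sizes, and let $T$ attain it. We may assume $y>0$, and hence $I(T)>0$. Scale $H$ so that $w(T)=1$. Submodularity of $I$ gives $w(T\cup Q)\le1+|Q|\le2^{|Q|}$, so
\begin{equation}\label{eq:norm}
\|\hI(T\cup Q)\|_k\le2^{|Q|}(1+y)\qquad\text{for all }Q\subseteq V.
\end{equation}

Apply Theorem~\ref{thm:coupling} to $\phi^1$, independently of the other simulations. Let $P$ be the set of changed nodes, and let $\hI^*$ be the value of $\hI(T)$ after the change. Permuting the $\ell$ copies of any one activation function affects neither $\hI(T)$ nor the distribution of the sample. Hence for every function $\psi$,
\begin{equation}\label{eq:bias}
\E[\hI(T)\,\psi(\hI(T))]=\E[R(\phi^1,T)\,\psi(\hI(T))]=I(T)\,\E\psi(\hI^*).
\end{equation}

The recombination $\phi^j$ changes only on $Q=\{v\in P:j_v=1\}$. By~\eqref{eq:seed}, its new reachability is at most $R(\phi^j,T\cup Q)$, which does not depend on $(j_v)_{v\in Q}$. Averaging over $j$ gives
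\[
\hI^*\le\sum_{Q\subseteq P}\ell^{-|Q|}\,\hI(T\cup Q)\le\hI(T)+\Delta,
\qquad
\Delta:=\sum_{q=1}^{n}\binom\tau q\ell^{-q}\max_{|Q|=q}\hI(T\cup Q).
\]
A maximum over at most $n^q$ sets costs a factor $n^{q/k}\le2^q$ in the $k$-norm. So by~\eqref{eq:norm},
\[
d:=\|\Delta\|_k\le\big((1+4/\ell)^\tau-1\big)(1+y)\le\frac{8\tau}{\ell}(1+y)\le\frac{\epsilon^2}{16k}(1+y).
\]

Put $Z=\hI(T)-I(T)$ and apply~\eqref{eq:bias} to the increasing function $\psi(x)=(x-I(T))^{k-1}$:
\[
y^k=\E Z^k\le I(T)\,\E\big[(Z+\Delta)^{k-1}-Z^{k-1}\big]\le(y+d)^{k-1}-y^{k-1}.
\]
The last step uses the binomial expansion, H\"older's inequality, and $I(T)\le1$. Thus $1+y\le(1+d/y)^{k-1}$, and
\[
\frac y{1+y}\le\ln(1+y)\le\frac{kd}y\le\frac{\epsilon^2}{16}\cdot\frac{1+y}y.
\]
It follows that $y/(1+y)\le\epsilon/4$, so $y\le\epsilon/3$.
\end{proof}

The main theorem follows at once. Replacing $\epsilon$ by $\epsilon/2$ in it gives~\eqref{eq:main}.

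\begin{theorem}\label{thm:main}
For any strongly submodular SDM, $O(\tau\epsilon^{-2}(s\ln n+\ln\frac1\delta))$ i.i.d.\ simulations suffice to find a set $T$ of size $s$ with
\[
\Pr\left[I^\tau(T)\ge(1-2\epsilon)\OPT_s\right]\ge1-\delta.
\]
\end{theorem}

\begin{proof}
Let $k$ be the least even integer with $2^k\ge n^s/\delta$. By Lemma~\ref{lem:moment} and Markov's inequality, $\hI$ is inaccurate at any given set with probability at most $3^{-k}\le\delta/n^s$. This suffices by Section~\ref{sec:accuracy}.
\end{proof}

\section{Dependent Models: The median-of-averages oracle}\label{sec:dependent}

Recombination requires independence. For dependent models we use Theorem~\ref{thm:var} and then argue as in~\cite{SCK}. A {\em mixture} draws its simulation from a model $\G_i$ with probability $p_i$. A {\em $b$-dependence} model is a live-edge model whose edges form independent groups. Each group has at most $b$ edges, has a common tail, and is either wholly live or wholly absent.

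\begin{corollary}
Let $c=(\tau+1)/p$ for a mixture of locally submodular SDMs with all $p_i\ge p$, and let $c=2b\tau$ for a $b$-dependence model. Then $\Var[R(S)]\le c\,I(S)w(S)$ for all $S$, and the guarantee of Theorem~\ref{thm:main} holds with $O(c\epsilon^{-2}(s\ln n+\ln\frac1\delta))$ simulations.
\end{corollary}

\begin{proof}
In a mixture, the influence function $I_i$ of $\G_i$ is at most $I/p$. So Theorem~\ref{thm:var} gives
\[
\E R(S)^2\le\sum_ip_iI_i(S)\big(I_i(S)+\tau\max_vI_i(v)\big)\le\frac{\tau+1}p\,I(S)w(S).
\]
In a $b$-dependence model, route each group through a new node that $H$ ignores, with one random incoming edge and sure outgoing edges. This gives an IC model whose $2\tau$-step reachability from $S$ is $R(S)$. Each of its nodes has $2\tau$-step influence at most $b\,\OPT_1$, and Theorem~\ref{thm:var} gives the variance bound.

By Chebyshev's inequality, the average of $R(\phi,S)$ over $\lceil4c\epsilon^{-2}\rceil$ simulations is accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $r$ such averages~\cite{AMS} is inaccurate with probability at most $e^{-r/8}$. Take $r=\lceil8\ln(n^s/\delta)\rceil$.
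\end{proof}

The case $p=1$ gives~\eqref{eq:main} for IC, LT, and IGT models using only reachability values, and without having to show that these models are strongly submodular.

\section*{Conclusion}

The factor $\tau$ in the sample complexity of IM counts the nodes that must change in order to bias a simulation by its reachability. We do not know whether every strongly submodular SDM satisfies $\Var[R(S)]=O(\tau)\,I(S)w(S)$. This is weaker than~\eqref{eq:var} and is not refuted by Theorem~\ref{thm:counter}. It would extend Section~\ref{sec:dependent} to mixtures of all such models.

\appendix

\section{Coupling bound: Proof of Theorem~\ref{thm:coupling}}\label{app:coupling}

\subsection{Biasing by a submodular function}

\begin{lemma}\label{lem:one}
Let $\xi=(\xi_1,\dots,\xi_m)$ have independent finite-valued coordinates, and let $X=\{i:\xi_i\in E_i\}$ for fixed sets $E_i$. Let $g\ge0$ be monotone and submodular with $\gamma=\E g(X)>0$. Then we can obtain a vector $\xi^*$ biased by $g(X)$ by redrawing at most one coordinate of $\xi$.
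\end{lemma}

\begin{proof}
Let $p_i=\Pr[i\in X]$, write $X_{<i}=X\cap\{1,\dots,i-1\}$, and define $X_{>i}$ and $X_{\ge i}$ similarly. Let $D_i$ be the conditional expectation of $g(i\mid X\setminus\{i\})$ given $X_{<i}$. Revealing $X$ one element at a time gives
\[
g(X)-\gamma=\sum_i(\one[i\in X]-p_i)\,D_i.
\]
By monotonicity and submodularity,
\[
0\le p_iD_i\le p_i\,\E g(i\mid X_{>i})=\E g(X_{\ge i})-\E g(X_{>i}),
\]
so $\sum_ip_iD_i\le\gamma$. Given $\xi$, we may therefore select the index $i$ with probability $p_iD_i/\gamma$, and no index with the remaining probability. If $i$ is selected, redraw $\xi_i$ from its distribution conditioned on $E_i$. Since $D_i$ does not depend on $\xi_i$, for every $\Psi$ we have
\[
\E\Psi(\xi^*)-\E\Psi(\xi)=\frac1\gamma\sum_i\E\big[(\one[i\in X]-p_i)D_i\Psi(\xi)\big]=\frac{\E[g(X)\Psi(\xi)]}\gamma-\E\Psi(\xi).\qedhere
\]
\end{proof}

\subsection{Biasing a diffusion}

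Consider the diffusion from $T$ and let $Y_t=\E[R(T)\mid A_0,\dots,A_t]$, a function of the simulation. Then $Y_0$ is constant and $Y_\tau=R(T)$. So it suffices to turn a simulation biased by $Y_{t-1}$ into one biased by $Y_t$ by changing at most one node.

Condition on $A_0,\dots,A_{t-1}$ and put $B=A_{t-1}$. This fixes $Y_{t-1}>0$, so the conditional distribution is the same as under $\G$. The conditioning imposes a separate constraint on each $\phi_v$, so the activation functions remain independent. Let $X=\{v\notin B:\phi_v(B)=1\}$. Given $X$ as well, the constraint on a node $v\notin B\cup X$ is exactly $\phi_v(B)=0$. Hence
\[
Y_t=H(B)+I^{\tau-t}_{\G/B}(X).
\]
This is a nonnegative monotone submodular function of $X$ with conditional mean $Y_{t-1}$. By Lemma~\ref{lem:one}, redrawing at most one activation function multiplies the conditional distribution by $Y_t/Y_{t-1}$, as required.\qed

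\section{Variance upper bound: Proof of Theorem~\ref{thm:var}}\label{app:var}

We use Harris's inequality~\cite{Har}: if $F$ and $G$ are bounded functions of independent real random variables, with $F$ nondecreasing and $G$ nonincreasing in each, then $\E[FG]\le\E F\cdot\E G$.

Put $A_{-1}=\emptyset$. The probability of a trajectory $A_0,\dots,A_\tau$ is a product over the non-seed nodes $v$. The factor is $f_v(A_{t-1})-f_v(A_{t-2})$ if $v$ is activated at step $t$, and $1-f_v(A_{\tau-1})$ if it is not activated. This depends only on the $f_v$, so we may assume that the model is IGT. We extend $f_v$ by $f_v(S)=f_v(S\setminus\{v\})$.

\subsection{A sum over paths}

A {\em schedule} is a map $\sigma:U\to\{0,\dots,\tau,\infty\}$ on a set $U\subseteq V$. It prescribes when the nodes of $U$ are activated:
\[
A_t=\{u\in U:\sigma(u)\le t\}\cup\{v\notin U:\theta_v\le f_v(A_{t-1})\},\qquad R_\sigma=H(A_\tau).
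\]
Raising a threshold or a value of $\sigma$ can only shrink the sets $A_t$.

List the nodes of $A_\tau$ by activation step, breaking ties by a fixed order on $V$, and let $B(v)$ be the set of nodes listed before $v$. The {\em parent} of an active node $v\notin U$ is the unique node $u$ with $f_v(B(u))<\theta_v\le f_v(B(u)\cup\{u\})$. It is activated one step before $v$. Following parents from any active node back to $U$ gives its {\em ancestry}.

A {\em path} is a sequence $P=(v_0,\dots,v_k)$ of distinct nodes, $k\ge0$, with $v_0\in U$, no other node in $U$, and $\sigma(v_0)+k\le\tau$. Let $\sigma P$ extend $\sigma$ by scheduling $v_i$ at step $\sigma(v_0)+i$. Let $B_i$ be the set $B(v_i)$ in the diffusion of $\sigma P$. That diffusion does not involve the thresholds on $P$. We claim that $P$ is the ancestry of $v_k$ under $\sigma$ if and only if
\begin{equation}\label{eq:interval}
f_{v_i}(B_{i-1})<\theta_{v_i}\le f_{v_i}(B_{i-1}\cup\{v_{i-1}\})\qquad(1\le i\le k),
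\end{equation}
and that in this case the diffusions of $\sigma$ and $\sigma P$ coincide. Indeed, if $P$ is the ancestry, then each $v_i$ is activated at its scheduled step anyway, so the diffusions coincide and~\eqref{eq:interval} holds. Conversely, \eqref{eq:interval} says that in the diffusion of $\sigma P$ the threshold rule would activate each $v_i$ exactly on schedule. That diffusion then satisfies the recursion for $\sigma$, and $v_{i-1}$ is the parent of $v_i$.

Now write $R_\sigma=\sum_{v\in A_\tau}H(v\mid B(v))$, index the terms by ancestry, and integrate out the thresholds in~\eqref{eq:interval}. For every function $\psi$ we obtain
\begin{equation}\label{eq:paths}
\E[R_\sigma\,\psi(R_\sigma)]=\sum_P\E[W_P\,\psi(R_{\sigma P})],
\qquad
W_P:=H(v_k\mid B_k)\prod_{i=1}^kf_{v_i}(v_{i-1}\mid B_{i-1}).
\end{equation}
Raising a threshold, or a value $\sigma(u)$ with $u\ne v_0$, can only shrink each $B_i$. By submodularity it can only {\em increase} $W_P$.

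\subsection{Upper bound on the second moment}

Let $\sigma$ schedule the nodes of $T$ at step $0$, so that $R_\sigma=R(T)$. Every path $P=(v_0,\dots,v_k)$ satisfies
\begin{equation}\label{eq:subadd}
\E R_{\sigma P}\le I^\tau(T)+\sum_{i=1}^kI^{\tau-i}(v_i).
\end{equation}
To see this, expand $\E R_{\sigma P}$ by~\eqref{eq:paths} with $\psi=1$, and group the paths of the schedule $\sigma P$ by where they start. The weights of those starting in $T$ only increase if we postpone $v_1,\dots,v_k$ to $\infty$. They are then the only paths, so by~\eqref{eq:paths} their expected weights sum to the expected reachability of the postponed schedule, which is at most $I^\tau(T)$. In the same way, postponing all scheduled nodes except $v_i$ bounds the contribution of paths starting at $v_i$ by $I^{\tau-i}(v_i)$.

Finally, $W_P$ is nondecreasing and $R_{\sigma P}$ is nonincreasing in the thresholds, and $\sum_P\E W_P=I(T)$. By~\eqref{eq:paths} with $\psi(x)=x$, Harris's inequality, and~\eqref{eq:subadd},
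\[
\E R(T)^2\le\sum_P\E W_P\cdot\E R_{\sigma P}\le I(T)\Big(I(T)+\sum_{i=1}^\tau\max_{v\notin T}I^{\tau-i}(v)\Big).
\]
Subtracting $I(T)^2$ completes the proof.\qed

\section{Variance lower bound construction}\label{app:counter}

We prove Theorem~\ref{thm:counter}. A node $v$ will have a large effect on the two-step reachability of $u$, but caps in the utility will hide this effect from $I^1$.

\subsection{The model}

The nodes are $u$, $v$, and disjoint sets $P,X,Y,Y'$ of sizes $18m,m,20m,20m$. The set $Y$ is ordered, and each of its nodes has its own twin in $Y'$. For a set $S$, let $p,x,y$ be the sizes of its intersections with $P,X,Y$. Put $\bar x=m$ if $v\in S$ and $\bar x=x$ otherwise. A node of $Y$ is {\em covered} if it or its twin is in $S$, and $\bar y$ counts the covered nodes.

Each node of $P\cup\{v\}$ has an independent fair coin. Let $Z\subseteq P$ be the set of heads in $P$, and let $\chi\in\{0,1\}$ indicate heads at $v$. An active set $S$ activates:
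\begin{itemize}
\item the nodes with heads, if $u\in S$;
\item all of $X$, if $u,v\in S$;
\item all of $Y'$, if $S$ meets $P\cup X\cup\{v\}$;
\item the covered nodes of $Y$ and, if $u\in S$, the first $(p+\bar x-8m)_+$ uncovered ones (all of them, if there are fewer).
\end{itemize}
These activation functions are monotone and independent. The utility is $H=H_0+H_1$, where
\begin{align*}
H_0(S)&=\min\{20m,\ p+\min\{p+x,8m\}+y\},\\
H_1(S)&=\sqrt{|S\cap(P\cup X\cup\{u\})|}+2\sqrt m\cdot\one[S\cap\{u,v\}\ne\emptyset].
\end{align*}
Both are monotone and submodular.

We have $R^2(u)=\min\{20m,\,2|Z|+m\chi\}+O(\sqrt m)$, and $|Z|/m$ concentrates at $9$. So $\Var[R^2(u)]=(\frac14+o(1))m^2$ and $I^2(u)=O(m)$. In one step, a node $a\ne u$ activates only nodes of $Y'$ or a single node of $Y$. So $I^1(a)=O(\sqrt m)$.

\subsection{Strong submodularity}

Reduction by $B$ imposes no conditioning if $u\notin B$, and sets the remaining coins to tails if $u\in B$. It is therefore enough to show, for every $t\ge1$, that (i) $I^t$ is submodular, and (ii) when all coins are tails, $R^t$ is submodular on sets containing $u$. Recall that $F$ is submodular if its {\em second difference} $F(a\mid S\cup\{b\})-F(a\mid S)$ is nonpositive for all distinct $a,b\notin S$.

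\paragraph{Fixed coins}
As a function of the seed set, $H_1(A_t)$ is submodular. Indeed, once we fix whether $u$ is a seed, or whether $v$ is, the count $N$ under the root is a constant plus a coverage function. Also, $A_t$ meets $\{u,v\}$ exactly when $S$ does. This handles all pairs except $\{u,v\}$, where the second difference is at most $\sqrt m-2\sqrt m=-\sqrt m$.

For $t\ge2$ we have
\[
H_0(A_t)=\min\big\{20m,\ \bar y+\kappa\,\one[u\in S]+20m\,\one[S\text{ meets }P\cup X\cup\{v\}]\big\},
\]
where $\kappa=2|Z|+m\chi$ for $t=2$, and $\kappa=20m\,\one[\text{some coin is heads}]$ for $t\ge3$. This is submodular.

For $t=1$, put $\tilde p=|(S\cup Z)\cap P|$ if $u\in S$, and $\tilde p=p$ otherwise. The function
\[
K(S)=\min\{20m,\ \tilde p+\min\{\tilde p+x,8m\}+\bar y\}
\]
is submodular, and equals $H_0(A_1)$ when $u\notin S$. When $u\in S$,
\begin{equation}\label{eq:onestep}
H_0(A_1)=\min\{20m,\ \tilde p+\min\{\tilde p+\bar x,8m\}+\bar y+(p+\bar x-8m)_+\}.
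\end{equation}
For $Z=\emptyset$ this is $\min\{20m,\,2p+\bar x+\bar y\}$, which is submodular. We have proved (ii), and (i) for $t\ge2$.

\paragraph{One-step influence}
Let $F(S)=\E H_0(A_1)$. For fixed coins, $H_0(A_1)$ has the form $\min\{20m,\bar y+h\}$, with $h$ a monotone function of $S\setminus(Y\cup Y')$. So $F$ has nonpositive second differences on pairs that meet $Y\cup Y'$. It remains to consider $a,b\in P\cup X\cup\{u,v\}$.

If $p\le7m$, then~\eqref{eq:onestep} equals $K$ whenever $\tilde p\ge8m$. If $p>7m$, both equal $20m$ whenever $\tilde p\ge12m$. For $u\in S$ we have $\E\tilde p=9m+p/2$, so Hoeffding's inequality gives $|F-\E K|\le e^{-\Omega(m)}$ uniformly in $S$. Hence every second difference of $F$ is at most $e^{-\Omega(m)}$.

For the pair $\{u,v\}$ this is outweighed by the $-\sqrt m$ from $H_1$. Consider any other pair. The second difference of $F$ is zero if one of the two nodes is in $X$ and $u,v\in S$. It is also zero if one of them is $v$ and either $u\notin S$ or $X\subseteq S$. In every remaining case, on the event $a,b\notin Z$, adding either node to $S$ increases $N$ by at least one. This event has probability at least $1/4$, and $N\le19m+1$. By strict concavity of the root, the second difference of $\E H_1(A_1)$ is then $-\Omega(m^{-3/2})$, which outweighs $e^{-\Omega(m)}$. Thus $I^1$ is submodular for large $m$.\qed

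\end{document}
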